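# Sensor Bounds for the Localization of Sparse Errors in Positive Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a sparse error in a dynamic network can be localized may be certified from the coherence of the columns of the transfer matrix. Kahl, Weber and Kschischo proposed to evaluate this coherence at infinite frequency, where it is given by shortest paths. For general matrices, a small coherence of $N$ columns needs only of order $\log N$ rows, that is, sensors.

We show that positive linear networks, such as compartmental and diffusion models, behave differently when all $N$ nodes are potential error sources. For fixed integers $2\le m<\Delta$ and in-degree at most $\Delta$, the least number of sensors giving shortest path coherence at most $m^{-1/2}$ is $\Theta(N^{\log_\Delta m})$. In planar positive networks, any coherence bounded away from one requires $\Omega(N)$ sensors. These lower bounds apply to every method that separates single errors at a fixed relative noise level. With weights of both signs, $\Theta(\log N)$ sensors suffice at bounded degree. Logarithmically many also suffice in suitable positive networks if the coherence is evaluated between the poles. Hence the passage to shortest paths can cost exponentially many more sensors.

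## 1 Introduction

This paper asks how many sensors are needed to localize errors that act on a few unknown nodes of a dynamic network. Kahl, Weber and Kschischo [1, 2] showed that an error on $k$ nodes is unique if the spark of an associated gammoid exceeds $2k$. For linear systems they bounded the spark from below by $1+1/\mu(s)$, where $\mu(s)$ is the mutual coherence of the transfer matrix at any complex frequency $s$. In place of the best frequency they use the limit $s\to\infty$, which can be read off from shortest paths. They observed in an example that the resulting bound can be conservative. They also proposed a Restricted-Isometry-Property (RIP) for noisy data, and named sensor placement as a task for further work.

Related conditions for exact identification are known for attacks on control systems [3, 4] and for sparse inputs in discrete time [5]. Conditions of the spark type can be met with $2k$ sensors, however large the network is. For small coherence, the lower bounds we know are those for arbitrary systems of vectors [6, 7]. They grow only logarithmically in $N$, and for fixed coherence this order is attained even by zero-one matrices.

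In a network, however, the columns of the transfer matrix cannot be chosen freely. The column of an unmeasured node is a combination of the columns of its successors, and in a positive network the coefficients are non-negative. We determine the cost of this constraint. Our contributions are the following.

1. For positive networks of bounded in-degree, we prove that the number of sensors must grow as a power of $N$. The bound holds for the coherence at infinity and at all real frequencies to the right of the spectrum. It also holds for any method of localization that tolerates a fixed relative noise level.
2. For planar positive networks, without any degree bound, we prove that a fixed fraction of the nodes must be measured.
3. We construct positive networks that attain the power law up to a constant factor whenever $1/\mu^2$ is an integer below the degree bound. They also satisfy a normalized RIP.
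4. We construct networks of bounded degree that need only logarithmically many sensors. They either use weights of both signs, or are positive and are evaluated at a frequency between their poles.

Several ideas are borrowed. That harmonic functions separate neighbouring nodes only if a random walk spreads exponentially is the principle behind the entropy criterion for the Liouville property [8, 9]. We combine a finite version of it with Maurey's sampling argument [10]. The planar bound uses recursive separation in the manner of [11]. Our positive construction is a nested variant of DeVore's matrices [12], and the signed one uses Hadamard butterflies with random signs, as in [13].

All proofs are given in the Supplemental Text.

## 2 Background

### 2.1 Linear networks with errors

We consider
$$\dot x(t)=Ax(t)+w(t),\qquad x(0)=0,\qquad y(t)=Cx(t),\qquad t\in[0,T], \tag{1}$$
with $A\in\mathbb R^{N\times N}$. The matrix $C$ selects the states in a set $Z$ of $P$ sensor nodes. The influence graph has an edge $v\to u$ if $u\ne v$ and $A_{uv}\ne0$; we then call $u$ a successor of $v$.

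The unknown error $w$ may target any node. In the terminology of [1], the ground set consists of all nodes. We write $y=\Phi w=\sum_v\Phi_vw_v$ and assume that no $\Phi_v$ vanishes, since an error at such a node would be invisible. Signals carry the $L^2([0,T])$ norm and vectors the Euclidean norm.

**Definition 1.** *The network is **positive** if $A_{uv}\ge0$ for all $u\neq v$.*

The diagonal of $A$ is unrestricted. We denote the largest real part of an eigenvalue of $A$ by $\alpha(A)$.

### 2.2 Signatures and coherence

Let $d_v$ be the least integer with $CA^{d_v}e_v\ne0$.

**Definition 2.** *The **signature** of node $v$ is*
$$g_v(s)=C(sI-A)^{-1}e_v,\qquad g_v(\infty)=CA^{d_v}e_v .$$
*Where all signatures are defined and non-zero, the **mutual coherence** is*
$$\mu(s)=\max_{u\ne v}\frac{|\langle g_u(s),g_v(s)\rangle|}{\|g_u(s)\|\,\|g_v(s)\|}.$$

Since $s^{d_v+1}g_v(s)\to g_v(\infty)$, the number $\mu(\infty)$ is the limit of $\mu(s)$. In a positive network, $d_v$ is the distance from $v$ to $Z$, and $g_v(\infty)$ collects the weights of the shortest paths.

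We call $\mu(\infty)$ the shortest path coherence, as in the supplement of [1]. The path formula in the main text of [1] is at least $\mu(\infty)$ by [1, Theorem 4], so our lower bounds cover it as well. In a stable network, $g_v(0)$ is the steady-state response to a constant error at $v$.

**Definition 3.** *Let $k\ge1$ and $0<\theta<\pi/2$. The signatures at $s$ are **$(k,\theta)$-separated** if each of them is non-zero and makes an angle of at least $\theta$ with the span of any $k$ or fewer others.*

For $k=1$ this says $\mu(s)\le\cos\theta$.

### 2.3 Localization from noisy outputs

The operator $\Phi$ is compact, so $\|\Phi w\|$ is not bounded below by a multiple of $\|w\|$, even for errors at one node. We therefore measure each component of an error by the output it produces.

**Definition 4.** *The network is **$(k,\theta)$-resolving** if*
$$\|\Phi w\|\ge\sin\theta\;\|\Phi_vw_v\|$$
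*for every node $v$ and every $w$ with at most $k$ non-zero components besides $w_v$. It has the **normalized RIP** of order $k$ with constant $\delta$ if*
$$\Big|\,\|\Phi w\|^2-\sum_v\|\Phi_vw_v\|^2\Big|\le\delta\sum_v\|\Phi_vw_v\|^2$$
*for every $w$ with at most $k$ non-zero components.*

The normalized RIP of order $k+1$ with $0<\delta<1$ makes the network $(k,\theta)$-resolving with $\sin^2\theta=1-\delta$.

Some resolution is necessary for every method. If a network is not $(k,\theta)$-resolving, then an error at one node and an error on at most $k$ other nodes have outputs $y,y'$ with $\|y-y'\|<\sin\theta\,\|y\|$. Noise of size $\frac12\sin\theta\,\|y\|$ makes the two indistinguishable.

## 3 Results

### 3.1 Lower bounds for positive networks

**Theorem 1.** *Consider a positive network. Suppose that it is $(k,\theta)$-resolving, or that its signatures are $(k,\theta)$-separated at some $s\in(\alpha(A),\infty]$. Put*
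$$m=1+k\tan^2\theta .$$

*(a) Every node has a directed path of length at most $\log_mP$ to a sensor.*

*(b) If all in-degrees are at most $\Delta$, where $\Delta>m$, then*
$$N\le\frac{4}{\big(1-\sqrt{m/\Delta}\big)^2}\;P^{\log_m\Delta}. \tag{2}$$

*(c) If the underlying undirected graph is planar, then $N\le c(\theta)P$, where $c(\theta)$ depends only on $\theta$.*

*(d) If, for some integer $R\geq 1$, every ball of radius $R$ in the undirected graph has at most $B<m^R$ nodes, then $N\le BP$.*

No assumption is made about the size of the weights, the presence of cycles or the position of the sensors. Part (d) gives a linear bound for lattices of any fixed dimension.

For $k=1$ and $\cos\theta=\mu$ we have $m=1/\mu^2$. In particular, if a positive network has a node at distance $D\ge1$ from the sensors, then (a) gives
$$\mu(s)\ge P^{-1/(2D)}\qquad\text{for all } s\in(\alpha(A),\infty]. \tag{3}$$

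### 3.2 Positive networks that attain the bound

**Theorem 2.** *Let $2\le m<\Delta$ and $D\ge1$ be integers. There is a stable positive network with in-degree at most $\Delta$, out-degree at most $m$, and*
$$P=\Delta m^{D+1},\qquad N\ge m\Delta^{D+1},$$
*with the following properties.*

*(a) $\mu(s)\le m^{-1/2}$ at every $s\in\mathbb C\cup\{\infty\}$ other than the single pole.*

*(b) For every $k$, the normalized RIP of order $k$ holds with $\delta=2\sqrt{k/m}+k/m$.*

*These properties persist if unmeasured nodes are deleted in order of decreasing distance from the sensors.*

Together, the two theorems determine the sensor requirement of the shortest path coherence.

**Corollary 3.** *Fix integers $2\le m<\Delta$. Among positive networks with $N$ nodes and in-degree at most $\Delta$, the least number of sensors compatible with $\mu(\infty)\le m^{-1/2}$ is*
$$\Theta\big(N^{\log_\Delta m}\big).$$
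*The same holds if the coherence bound is required at some real $s>\alpha(A)$ instead, or at all frequencies other than poles. The implied constants depend only on $m$ and $\Delta$.*

They also show how much a better certificate could gain.

**Corollary 4.** *Fix $k\geq2$ and an integer $\Delta$. Consider positive networks with $N$ nodes and in-degree at most $\Delta$.*

*(a) If $\Delta>20(k+1)$, the least number of sensors of a $(k,\pi/4)$-resolving network lies between $\Omega(N^{\log_\Delta(k+1)})$ and $O(N^{\log_\Delta(20(k+1))})$.*

*(b) If $\Delta>4k^2$, the least number of sensors with which the bound $1+1/\mu(\infty)$ certifies a spark above $2k$ lies between $\Omega(N^{2\log_\Delta(2k-1)})$ and $O(N^{2\log_\Delta(2k)})$.*

Take $\Delta=k^r$ with a fixed integer $r\geq3$ and let $k$ grow. The exponents in (a) tend to $1/r$ and those in (b) to $2/r$. Thus replacing the coherence by any other criterion for noise-tolerant localization can asymptotically halve the exponent, and can do no more.

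### 3.3 Logarithmically many sensors through cancellation

For an arbitrary network and any frequency, $\mu(s)\le\mu<1$ implies
$$N\le\Big(1+\frac{2}{\sqrt{2-2\mu}}\Big)^{2P},$$
by comparing volumes in $\mathbb C^P$. So $\Omega(\log N)$ sensors are always necessary. This order is attained at bounded degree as soon as contributions of different paths can cancel.

**Theorem 5.** *Let $m\ge2$ be a power of two, let $P$ be a power of $m$, and let $P<N\le e^{P/(4m)}$.*

*(a) There is a stable network with $N$ nodes, $P$ sensors, weights of both signs, and in- and out-degrees at most $m$, such that $\mu(s)\le m^{-1/2}$ at every $s\in\mathbb C\cup\{\infty\}$ other than the single pole. It has the normalized RIP of every order $k$ with $\delta=(k-1)/\sqrt m$.*

*(b) There is a stable positive network with $N$ nodes, $P$ sensors, in- and out-degrees at most $2m$, and eigenvalues $-1$ and $-3$, such that*
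$$\mu(-2)\le\frac2{\sqrt m},\qquad\text{whereas}\qquad \mu(s)\ge P^{-1/(2\lceil N/P\rceil-2)}\quad\text{for all }s\in(-1,\infty].$$

For fixed $m$ and every large $N$, one can choose $P\le4m^2\ln N$. In (b), the frequency $-2$ then certifies a spark of at least $1+\sqrt m/2$, while the shortest path coherence tends to one. By Theorem 1, no positive network of that degree can reach the same shortest path coherence without polynomially many sensors.

## 4 Examples

### 4.1 A large spark without resolution

Take the nodes $1,\dots,N$, the sensors $1,\dots,\kappa$, and edges from each $v>\kappa$ to $v-1,\dots,v-\kappa$. After the removal of fewer than $\kappa$ nodes, every remaining node still reaches a remaining sensor. By Menger's theorem, any $\kappa$ nodes are linked into $Z$ by disjoint paths. The spark is therefore $\kappa+1$ for every $N>\kappa$.

Now let $\kappa=4$ and $N=1000$, so that the spark criterion admits errors on two nodes. The last node has distance $249$ from the sensors. For all positive edge weights, (3) gives $\mu(\infty)>0.997$. By Theorem 1(a), there are errors at two different single nodes whose outputs differ by less than $7.5\%$.

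### 4.2 Networks with coherence one half

Let $m=4$ and $\Delta=16$. A positive network with $\mu(\infty)\le1/2$ has at most $16P^2$ nodes, and the networks of Theorem 2 have at least $P^2/64$. With $1024$ sensors, the limit for positive networks is below $2\cdot10^7$ nodes. With weights of both signs, Theorem 5 allows more than $10^{27}$ nodes at degree four.

## 5 Discussion

The spark does not depend on the signs of the weights, but the number of sensors needed for noise-tolerant localization does. At bounded degree it can be logarithmic when paths cancel, and it is at least polynomial when they cannot. Theorem 1 also covers networks that become positive after changing the signs of some states, since this preserves all angles and norms. A network that beats these bounds must therefore have a sign pattern that no such change makes positive.

The lower bounds concern linear systems in which every node is a potential error source. If intermediate nodes are known to be free of errors, they can serve as relays, and the argument does not apply.

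Some questions remain. For $k>1$, the exponents in Corollary 4(a) differ by the factor $20$ inside the logarithm. For $k=1$, we have matched the exponent only when $1/\mu^2$ is an integer. We also do not know whether Theorem 5(b) holds at a purely imaginary frequency, where it would correspond to a sinusoidal error.

---

# Supplemental Text

## S1 Signatures

**Lemma 6.** *If a network is $(k,\theta)$-resolving, its signatures at $\infty$ are $(k,\theta)$-separated.*

*Proof.* Let $V\phi(t)=\int_0^t\phi$. Then $\Phi_u=\sum_{j\ge d_u}CA^je_u\,V^{j+1}$. For $\phi\in C_c^\infty(0,T)$ it follows that
$$\Phi_u\phi^{(d_u+1)}=g_u(\infty)\,\phi+\sum_{j\ge1}CA^{d_u+j}e_u\,V^j\phi .$$
The last sum is a bounded operator applied to $V\phi$. Choose an orthonormal sequence $\phi_n$ in $C_c^\infty(0,T)$. Since $V$ is compact, $V\phi_n\to0$.

Let $c$ be a real vector with $c_v=1$ and at most $k$ other non-zero entries, and put $w_u=c_u\phi_n^{(d_u+1)}$. As $n\to\infty$, Definition 4 gives
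$$\Big\|\sum_uc_ug_u(\infty)\Big\|\ge\sin\theta\,\|g_v(\infty)\|. \qquad\square$$

**Lemma 7.** *In a positive network and for $s\in(\alpha(A),\infty]$, all signatures are entrywise non-negative. The signature of each $v\notin Z$ is a non-negative combination of the signatures of its successors.*

*Proof.* Let $s$ be finite. We have $e^{At}\ge0$ entrywise, and $(e^{At})_{vv}\ge e^{A_{vv}t}$. The convergent integral $(sI-A)^{-1}=\int_0^\infty e^{-st}e^{At}dt$ thus shows that $g_v(s)\ge0$ and $s>A_{vv}$. Applying $C(sI-A)^{-1}$ to $(sI-A)e_v$ gives
$$(s-A_{vv})\,g_v(s)=Ce_v+\sum_{u\ne v}A_{uv}\,g_u(s), \tag{4}$$
and $Ce_v=0$ for $v\notin Z$.

Let $s=\infty$. A walk from $v$ to $Z$ of minimal length uses no diagonal entry of $A$. Hence $d_v$ is the distance to $Z$, and $g_v(\infty)\ge0$. Splitting off the first edge gives $g_v(\infty)=\sum A_{uv}g_u(\infty)$, where the sum is over the successors with $d_u=d_v-1$. $\square$

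## S2 Spreading of signatures

In Sections S2 to S4 we assume the hypotheses of Theorem 1. By Lemma 6, the signatures are $(k,\theta)$-separated at some $s\in(\alpha(A),\infty]$. Let $\hat g_v$ be these signatures, scaled to unit length. By Lemma 7,
$$\hat g_v=\sum_ua_{vu}\hat g_u\qquad(v\notin Z),$$
where $a_{vu}\ge0$, and $a_{vu}>0$ only if $v\to u$. Let $h_v$ be the sum of the entries of $\hat g_v$. Then
$$1\le h_v\le\sqrt P,\qquad h_v=\sum_ua_{vu}h_u\quad(v\notin Z). \tag{5}$$

**Lemma 8.** *For every $v\notin Z$,*
$$\sum_ua_{vu}^2\le1\qquad\text{and}\qquad\sum_ua_{vu}\ge\sqrt m .$$

*Proof.* The first inequality follows by expanding $\|\hat g_v\|^2=1$, because all inner products are non-negative.

For the second, put $\sigma=\sum_ua_{vu}$. Let $X$ be the mean of $k$ independent random vectors, each equal to $\sigma\hat g_u$ with probability $a_{vu}/\sigma$. Then $\mathbb EX=\hat g_v$ and $\mathbb E\|X-\hat g_v\|^2=\nu$, where $\nu=(\sigma^2-1)/k$. Therefore
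$$\mathbb E\Big\|\frac X{1+\nu}-\hat g_v\Big\|^2=\frac{\nu^2+\nu}{(1+\nu)^2}=\frac\nu{1+\nu}.$$
The vector $X$ always lies in the span of at most $k$ other signatures, so the left side is at least $\sin^2\theta$. This gives $\nu\ge\tan^2\theta$, that is, $\sigma^2\ge m$. $\square$

We need a version of Theorem 1(a) for parts of the network. A **piece** is a pair of node sets $Y\subseteq U$ such that every $v\in U\setminus Y$ is unmeasured and has all its successors in $U$. We call the nodes of $Y$ terminals.

**Lemma 9.** *Let $(U,Y)$ be a piece and $v\in U$. Then $\hat g_v$ lies in the span of the signatures of the terminals. Moreover, $v$ has a directed path to $Y$ within $U$ of length at most $\log_m|Y|$.*

*Proof.* By (5), the numbers $a_{vu}h_u/h_v$ are transition probabilities on $U\setminus Y$. Stop this Markov chain when it reaches $Y$. By Lemma 8, each state outside $Y$ has a possible transition to a state with strictly smaller $h$. The chain is finite, so it is absorbed in $Y$ almost surely.

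Let $\pi_{vy}$ be the absorption probabilities. Along the chain, $\hat g_v/h_v$ is a bounded martingale. Hence
$$\hat g_v=\sum_{y\in Y}c_{vy}\hat g_y,\qquad c_{vy}=\frac{h_v\pi_{vy}}{h_y}\ge0 .$$
This proves the first claim. As in Lemma 8, it also gives $\sum_yc_{vy}^2\le1$.

Put $\eta_v=\sum_yc_{vy}$. Then $0<\eta_v\le\sqrt{|Y|}$, and $\eta=1$ on $Y$. For $v\notin Y$, conditioning on the first step gives $\eta_v=\sum_ua_{vu}\eta_u$. By Lemma 8, some successor $u$ has $\eta_u\le\eta_v/\sqrt m$. Following such successors, we never repeat a node, so we reach $Y$. If this takes $\ell$ steps, then $m^{\ell/2}\le\eta_v\le\sqrt{|Y|}$. $\square$

*Proof of Theorem 1(a) and (d).* For (a), apply Lemma 9 to the whole network with $Y=Z$.

For (d), suppose that $v$ has no sensor at directed distance less than $R$. Let $U$ consist of the nodes at directed distance at most $R$ from $v$, and $Y$ of those at distance exactly $R$. This is a piece, so $|Y|\ge m^R>B$, a contradiction. Thus the $P$ balls of radius $R$ around the sensors cover the network. $\square$

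## S3 Networks of bounded in-degree

**Lemma 10.** *For $b,z,\beta>0$ and $c=1-\frac13(1-b)_+^2$,*
$$cz\ge(2+\beta)b-b^2-\beta bz^{-1/\beta}.$$

*Proof.* From $x\ge1+\ln x$ with $x=cz/b$ we obtain
$$cz\ge b+b\ln z+b\ln(c/b).$$
The same inequality with $x=z^{-1/\beta}$ gives $\ln z\ge\beta(1-z^{-1/\beta})$.

It remains to show that $\ln(c/b)\ge1-b$. For $b\ge1$ we have $c=1$, and this is clear. For $b<1$ we have $-\ln b\ge(1-b)+\frac12(1-b)^2$. Since $c\ge2/3$, we also have $\ln c\ge-(1-c)/c\ge-\frac12(1-b)^2$. $\square$

*Proof of Theorem 1(b).* Put $r=\log_m\Delta>1$, $\beta=2(r-1)$, $f_v=h_v^{-\beta}$ and $\tau=P^{1-r}$. By (5), $\tau\le f_v\le1$.

Fix $v\notin Z$. In this paragraph, sums run over the $M_v$ nodes $u$ with $a_{vu}>0$. Define
$$b_u=\sqrt m\,a_{vu},\qquad z_u=\frac m\Delta\,\frac{f_u}{f_v}.$$
Because $\Delta/m=m^{\beta/2}$, we have $z_u^{-1/\beta}=\sqrt m\,h_u/h_v$. Lemma 8 and (5) now read
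$$\sum b_u\ge m,\qquad\sum b_u^2\le m,\qquad\sum b_uz_u^{-1/\beta}=m .$$
Summing Lemma 10 gives
$$\sum\Big(1-\tfrac13(1-b_u)_+^2\Big)z_u\ge(2+\beta)m-m-\beta m=m .$$
With $q_v=\sum(1-b_u)_+^2$, this implies
$$\sum f_u\ge\Delta f_v+\frac\tau3\,q_v. \tag{6}$$
Since $1\le b_u+(1-b_u)_+$, the triangle inequality also gives
$$\sqrt{M_v}\le\sqrt m+\sqrt{q_v}. \tag{7}$$

Next, let $n_u\le\Delta$ be the number of $v\notin Z$ with $a_{vu}>0$. Put
$$E=\sum_un_u=\sum_{v\notin Z}M_v\le\Delta N,\qquad Q=\sum_{v\notin Z}q_v .$$
Summing (6) over $v\notin Z$ and rearranging yields
$$\sum_u(\Delta-n_u)f_u+\frac\tau3\,Q\le\Delta\sum_{v\in Z}f_v\le\Delta P .$$
Every $f_u$ is at least $\tau$, so
$$(\Delta N-E)+\frac Q3\le\Delta P^r. \tag{8}$$

By (7) and the triangle inequality, $\sqrt E\le\sqrt{mN}+\sqrt Q$. Also $\sqrt{\Delta N}\le\sqrt E+\sqrt{\Delta N-E}$. Combining these with the Cauchy–Schwarz inequality and (8),
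$$(\sqrt\Delta-\sqrt m)\sqrt N\le\sqrt{\Delta N-E}+\sqrt Q\le2\sqrt{(\Delta N-E)+Q/3}\le2\sqrt{\Delta P^r}.$$
Squaring gives (2). $\square$

## S4 Planar networks

We use two published facts.

- If every vertex of a planar graph is within distance $R\ge1$ of a set of $p$ vertices, then the graph has branchwidth, and hence treewidth, $O(R\sqrt p)$, with an absolute constant [14].
- Let a graph on $U$ have treewidth at most $t$, and let $Y\subseteq U$. Then $U=U_1\cup U_2$, where $X=U_1\cap U_2$ has at most $t+1$ vertices, no edge joins $U_1\setminus X$ to $U_2\setminus X$, and each $U_i\setminus X$ contains at most $\frac23|Y|$ vertices of $Y$ [15, Section 7.6].

*Proof of Theorem 1(c).* We may take $k=1$, so that $m$ depends only on $\theta$. Let $(U,Y)$ be a piece with $p=|Y|$ terminals.

The vectors $\hat g_v$, $v\in U$, are unit vectors at mutual distance at least $\sin\theta$. By Lemma 9 they span a space of dimension at most $p$. Comparing volumes gives
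$$|U|\le(1+2/\sin\theta)^p. \tag{9}$$
If $p=1$, the vectors are parallel, so $|U|=1$. For $p\ge2$ we prove by induction that
$$|U|\le c(\theta)\,\big(p-p^{3/4}\big). \tag{10}$$

By Lemma 9 and the first fact, the undirected graph induced on $U$ has treewidth $O_\theta(\sqrt p\,\ln p)$. Choose $U_1,U_2,X$ by the second fact. Put $\varepsilon=(4/3)^{1/4}-1$. There is a $p_0=p_0(\theta)\ge6$ such that, whenever $p>p_0$,
$$2|X|\le\varepsilon p^{3/4}\qquad\text{and}\qquad|X|\le p/12 .$$
By (9), we can choose $c(\theta)\ge1$ so that (10) holds for $2\le p\le p_0$.

Let $p>p_0$, and put $Y_i=(Y\cap U_i)\cup X$ and $p_i=|Y_i|$. A node of $U_i\setminus Y_i$ has no neighbour in $U\setminus U_i$, so $(U_i,Y_i)$ is a piece. Moreover,
$$2\le p/3\le p_i\le3p/4,\qquad p\le p_1+p_2\le p+2|X| .$$
It follows that
$$p_1^{3/4}+p_2^{3/4}\ge(p_1+p_2)(3p/4)^{-1/4}\ge(1+\varepsilon)p^{3/4}.$$
The induction hypothesis gives
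$$|U|\le|U_1|+|U_2|\le c(\theta)\big(p+2|X|-(1+\varepsilon)p^{3/4}\big)\le c(\theta)\big(p-p^{3/4}\big).$$
This proves (10). Applying it to the whole network with $Y=Z$ completes the proof. $\square$

## S5 Construction of positive networks

Call a network **layered** if its nodes are arranged in levels $0,1,2,\dots$, level $0$ is $Z$, every edge goes down by exactly one level, and $A=W-aI$, where $W$ has zero diagonal and $a>0$. Such a network is stable. For a node $v$ of level $j$, put $\gamma_v=CW^je_v$.

**Lemma 11.** *Consider a layered network in which all $\gamma_v$ are non-zero. Let $G$ be the Gram matrix of the normalized vectors $\gamma_v$. Then $\mu(s)=\max_{u\ne v}|G_{uv}|$ for every $s\ne-a$, including $s=\infty$. If every principal submatrix of $G-I$ of size at most $k$ has norm at most $\delta$, then the normalized RIP of order $k$ holds with constant $\delta$.*

*Proof.* For $v$ of level $j$ we have $CW^ie_v=0$ unless $i=j$. Hence $Ce^{At}e_v=e^{-at}\frac{t^j}{j!}\gamma_v$ and $g_v(s)=(s+a)^{-j-1}\gamma_v$. This proves the first claim.

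It also shows that $\Phi_vw_v=\psi_v\,\gamma_v/\|\gamma_v\|$ for a scalar function $\psi_v$. Apply the matrix inequality to the vector $(\psi_v(t))_v$ and integrate over $t$. $\square$

*Proof of Theorem 2.* Write $[n]=\{0,\dots,n-1\}$ and put $K=m\Delta$. A node of level $j\in\{0,\dots,D\}$ is a triple
$$(\lambda,c,\xi)\in[\Delta]^j\times\mathbb Z_K\times[m]^{D-j}.$$
We associate with it the set
$$S(\lambda,c,\xi)=\big\{\big((x,\xi),\;c+\lambda\cdot x\big):x\in[m]^j\big\}\subseteq[m]^D\times\mathbb Z_K,$$
which has $m^j$ elements. The nodes of level $0$ are the single points, and they are the sensors. Thus $P=Km^D$, and level $D$ has $K\Delta^D$ nodes.

For $j\ge1$ and $\lambda=(\lambda',\lambda_j)$, there is a disjoint decomposition
$$S(\lambda,c,\xi)=\bigcup_{i\in[m]}S\big(\lambda',\;c+\lambda_ji,\;(i,\xi)\big). \tag{11}$$
Draw edges of weight one from the node on the left to the $m$ nodes on the right, and put $a=m$. Each node below level $D$ receives one edge for each value of $\lambda_j$, so its in-degree is $\Delta$. By (11), $\gamma_v$ is the indicator vector of the set of $v$.

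We claim that the sets of two different nodes of level $j$ share at most $m^{j-1}$ points. They are disjoint if the nodes differ in $\xi$, or only in $c$. Otherwise $\lambda_i\ne\tilde\lambda_i$ for some $i$. The map $x_i\mapsto(\lambda_i-\tilde\lambda_i)x_i$ is injective from $[m]$ to $\mathbb Z_K$, because all its differences are non-zero and smaller than $K$ in modulus. So for each choice of the other coordinates, at most one $x_i$ gives a common point. This proves the claim.

We can now bound the off-diagonal entries of $G$.

- For two nodes of the same level, $G_{uv}\le1/m$.
- If the levels differ by $\ell\ge2$, then $G_{uv}\le m^{-\ell/2}\le1/m$.
- If the nodes are joined by an edge, then $G_{uv}=m^{-1/2}$.
- If the levels are $j$ and $j-1$ and there is no edge, then the smaller set meets at most one part in (11). That part belongs to a different node of level $j-1$, so $G_{uv}\le m^{-3/2}$.

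Lemma 11 now gives (a).

For (b), fix at most $k$ nodes, and let $F_{vu}=1$ if $v\to u$ is an edge between two of them, and $F_{vu}=0$ otherwise. On these nodes,
$$G-I=m^{-1/2}(F+F^{\mathsf T})+E,$$
where the entries of $E$ lie in $[0,1/m]$. In particular, $\|E\|\le k/m$.

By the claim and (11), two different nodes have at most one common successor, and they have none unless their levels agree. So a row sum of $FF^{\mathsf T}$ is at most the number of chosen nodes in two adjacent levels, which is at most $k$. Hence $\|F\|\le\sqrt k$, and Lemma 11 gives (b).

Deleting nodes from the top does not change the remaining signatures. $\square$

*Proof of Corollaries 3 and 4.* For large $N$, take the least $D$ with $m\Delta^{D+1}\ge N$ in Theorem 2, and delete the surplus nodes. Since $\Delta^D<N$, this network has
$$P=m\Delta\,m^D\le m\Delta\,N^{\log_\Delta m}.$$
Theorem 1(b) with $k=1$ and $\cos\theta=m^{-1/2}$ gives the matching lower bound. This proves Corollary 3.

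In Corollary 4(a), the lower bound is Theorem 1(b) with $m=k+1$. For the upper bound, take $m=20(k+1)$. The normalized RIP of order $k+1$ then holds with $\delta=2/\sqrt{20}+1/20<1/2$.

In Corollary 4(b), the condition $1+1/\mu(\infty)>2k$ means $\mu(\infty)<1/(2k-1)$. Apply Corollary 3 with $m=(2k-1)^2$ for the lower bound, and with $m=4k^2$ for the upper bound. $\square$

## S6 Construction of networks with cancellation

*Proof of Theorem 5.* Let $P=m^n$, and index coordinates by $[m]^n$. Let $H$ be a normalized Sylvester–Hadamard matrix of size $m$. It is orthogonal, has entries $\pm m^{-1/2}$, and its column $0$ is positive.

For $t\ge1$, let $j(t)\in\{1,\dots,n\}$ be congruent to $t$ modulo $n$, and let $H_t$ be the $P\times P$ matrix that applies $H$ to digit $j(t)$. With diagonal sign matrices $\Sigma_t$, define orthogonal matrices
$$O_0=I,\qquad O_t=O_{t-1}H_t\Sigma_t .$$
The nodes are the pairs $(t,x)$ with $0\le t\le D:=\lceil N/P\rceil-1$ and $x\in[m]^n$. Level $0$ is measured. On level $D$ we keep only as many nodes as are needed to reach $N$, starting with those that have $x_{j(D)}=0$. Node $(t,x)$ will have a signature proportional to $O_te_x$.

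**Inner products.** Columns on the same level are orthogonal. Between levels $t$ and $t+\ell$, the inner products are the entries of
$$H_{t+1}\Sigma_{t+1}\cdots H_{t+\ell}\Sigma_{t+\ell}. \tag{12}$$
If $\ell\le n$, the factors act on different digits. In the expansion of an entry of (12), at most one term is then non-zero, and exactly one if $\ell=n$. So the entries have modulus at most $m^{-\ell/2}$. For $\ell=n$ they all have modulus $P^{-1/2}$, whatever the signs are.

If $\ell>n$, split the product at $\Sigma_{t+n}$. An entry then has the form
$$\sum_y\xi_y\,(\Sigma_{t+n})_{yy}\,\zeta_y, \tag{13}$$
where $|\xi_y|=P^{-1/2}$ for all $y$, $\|\zeta\|=1$, and neither $\xi$ nor $\zeta$ depends on $\Sigma_{t+n}$.

**Part (a).** Choose all signs independently and uniformly. Since $\sum_y\xi_y^2\zeta_y^2=1/P$, Hoeffding's inequality shows that (13) exceeds $m^{-1/2}$ in modulus with probability at most $2e^{-P/(2m)}$. There are fewer than $N^2/2$ pairs of nodes, and $N^2\le e^{P/(2m)}$. Hence for some choice of signs, all inner products are at most $m^{-1/2}$ in modulus.

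Give the edge $(t,x)\to(t-1,x')$ the weight $(H_t\Sigma_t)_{x'x}$, and put $a=1$. This is a layered network with in- and out-degrees at most $m$, and $\gamma_{(t,x)}=O_te_x$. Lemma 11 and Gershgorin's theorem give (a).

**Part (b).** Now fix $(\Sigma_t)_{xx}=-1$ whenever $x_{j(t)}=0$, and choose the other signs at random. The $P/m$ fixed signs contribute at most $m^{-1/2}$ to (13), by the Cauchy–Schwarz inequality. The remaining terms are treated as before. So for some choice of signs, all inner products are at most $2m^{-1/2}$ in modulus.

It remains to produce these vectors with positive edge weights. Fix $t\ge1$ and all digits except $j(t)$. Let $p_0,\dots,p_{m-1}$ be the corresponding columns of $O_{t-1}$, let $q_0,\dots,q_{m-1}$ be those of $O_t$, and let $\sigma_i$ be the corresponding signs of $\Sigma_t$. Then $q_i=\sigma_i\sum_lH_{li}p_l$ and $\sigma_0=-1$. Therefore
$$-q_0=\sum_lm^{-1/2}p_l,\qquad q_i=q_0+\sum_l\big(\sigma_iH_{li}+m^{-1/2}\big)p_l\quad(i\ne0). \tag{14}$$
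All coefficients on the right sides are non-negative. Use them as the weights of the edges leaving the nodes of $q_0$ and $q_i$. Put $A_{vv}=-1$ for the nodes of type $q_0$, and $A_{vv}=-3$ for all other nodes, including the sensors.

The graph is acyclic, so the eigenvalues are $-1$ and $-3$. All in- and out-degrees are at most $2m$. At $s=-2$, the factor $s-A_{vv}$ equals $-1$ at the nodes of type $q_0$ and $+1$ elsewhere. Thus the equations (4) coincide with (14), and give $g_v(-2)=Ce_v$ at the sensors. By acyclicity they have a unique solution, so $g_{(t,x)}(-2)=O_te_x$. This proves $\mu(-2)\le2m^{-1/2}$.

Finally, no edge descends by more than one level. A node on level $D$ therefore has distance at least $D$ from the sensors, and (3) gives the lower bound on $\mu(s)$ for $s\in(-1,\infty]$. $\square$
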